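# TWO NOISY LABELS CAN SUFFICE FOR GAUSSIAN MATRIX SENSING IN TWO-LAYER LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many labels must be perturbed for label-noise SGD to recover a $d\times d$ matrix of rank $r$ from $n$ Gaussian measurements. We work in the small-step, long-time limit, with the perturbed examples drawn at almost every step. For two-layer linear networks we determine, up to constants, the worst-case sample size for stable recovery under every distribution of the noise over the examples. Two noisy labels need order $rd$ measurements, as when all labels are noisy. One noisy label needs order $r^{1/3}d^{5/3}$. At depth three or more, for a rank-one target, the sharpness induced by $k$ noisy labels controls the error of an interpolator if and only if $nk\gtrsim d^2$.

## 1 INTRODUCTION

Adding fresh noise to the labels keeps stochastic gradient descent (SGD) moving after it has fitted the data. This motion reduces the sharpness of the loss, and so acts as a regularizer (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Stéphanovitch & Stromme (2026) recently proved that it solves matrix sensing. From any full-rank initialization, a two-layer linear network trained with label noise recovers a rank-$r$ matrix from $O(rd)$ Gaussian measurements. Gradient descent from a large initialization fails even with $d^2/2$ measurements.

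Their two algorithms are extremes: one perturbs no label, and the other perturbs all labels equally often. A perturbed example has two roles. It constrains the solution, and it contributes to the regularizer. Order $rd$ examples are needed for the first role, which leaves a question about the second:

*How many examples must carry the noise?*

We answer this question for square matrices in the regime where noisy steps dominate training.

### 1.1 MAIN CONTRIBUTIONS

Let the noisy steps use example $i$ with probability $w_i$. A vanishing fraction of noiseless steps makes the network fit any examples with $w_i=0$. The sample complexity depends on $w$ only through $\theta=1-\max_iw_i$. It is

$$n_\star=\min\Big\{\frac{rd}{\theta^{3/2}},\ \frac{r^{1/2}d^{3/2}}{\theta^{1/4}},\ r^{1/3}d^{5/3}\Big\}.\tag{1}$$

**Theorem 1 (informal).** *Train a two-layer linear network on $n$ Gaussian measurements, $d\le n\le d^2/2$, with small steps and for a long time. If $n\gtrsim n_\star$, it recovers the target from every full-rank initialization, stably under measurement error. If $n\lesssim n_\star$ and the target is well conditioned, it ends with relative error at least $1/2$. This failure occurs from every full-rank initialization when the measurements carry a fixed nonzero error, however small. With exact measurements it occurs from a nonempty open set of initializations.*

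Noise on two labels has $\theta=1/2$ and $n_\star\asymp rd$. Thus the recovery theorem of Stéphanovitch & Stromme survives when the number of noisy labels drops from $n$ to two. In this regime it cannot drop further, since one noisy label has $n_\star=r^{1/3}d^{5/3}$.

The lower bound also applies to their algorithm, unchanged, on data with duplicates. Suppose one of $n$ distinct measurements is repeated $Kn$ times, with $1\le K\le(d/r)^{2/5}$. The interpolators stay the same, so nuclear-norm minimization is unaffected. Label-noise SGD needs order $K^{3/2}$ times as many distinct measurements.

Depth changes the answer. For a rank-one target and $n\asymp d$, the sharpness of a deeper network needs order $d$ noisy labels to control the error (Theorem 5). That result concerns the regularizer, and we do not prove convergence of deep training.

### 1.2 RELATED WORK

**Label noise.** Li et al. (2022), building on Katzenberger (1991), give the small-step limit that we use. Sparse recovery by label noise is studied there and by HaoChen et al. (2021) and Pillaud-Vivien et al. (2022). The closest work is Stéphanovitch & Stromme (2026), which treats uniform $w$ and exact measurements. Appendix B follows their convergence argument, and Appendix A uses their balancedness argument.

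**Flat interpolators.** Ding et al. (2024) identify the Hessian trace at depth two with a weighted nuclear norm, and prove recovery using well-conditioned weights. With one noisy label the weights have condition number of order $d^2$, and their whole spectrum matters. Gatmiry et al. (2023) prove approximate recovery by flat deep factorizations when all examples count equally. Their formula for a single measurement suggested the construction in Theorem 5(a).

**Convex recovery.** Nuclear-norm minimization needs $O(rd)$ Gaussian measurements (Candès & Plan, 2011). Eftekhari et al. (2018) study weights that encode prior knowledge of the target, whereas ours are imposed by the algorithm. Our stability proof uses the quotient-property method of Wojtaszczyk (2010). Cheng & Ge (2018) showed, for matrix completion, that extra correct observations can harm a nonconvex method.

## 2 ONE NOISY LABEL NEEDS MORE MEASUREMENTS THAN TWO

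### 2.1 MEASUREMENTS AND TRAINING DYNAMICS

**Measurements.** Fix a matrix $M_\star\in\mathbb R^{d\times d}$ of rank $r\ge1$ and an error vector $e\in\mathbb R^n$. Draw $A_1,\dots,A_n$ with independent standard Gaussian entries, and set

$$y=\mathcal A(M_\star)+e,\qquad \mathcal A(M)_i=\langle A_i,M\rangle .$$

A matrix with $\mathcal A(M)=y$ is an *interpolator*. We assume throughout that $d\le n\le d^2/2$.

**Network.** The parameter is $W=\binom UV\in\mathbb R^{2d\times m}$, with $m\ge2d$, and its product is $M(W)=UV^{\mathsf T}$. We call $W$ *full rank* if it has rank $2d$. Write $g(W)=\mathcal A(M(W))-y$ and $\Gamma=\{W:g(W)=0\}$.

**Noise profile.** Fix a probability vector $w$, ordered so that $w_1\ge\dots\ge w_n\ge0$, and put $\theta=1-w_1$. Each iteration performs

$$W\leftarrow W-\eta\,\big(g_i(W)-\xi\big)\nabla g_i(W),\tag{2}$$

with a fresh draw of $(i,\xi)$:

- With probability $1-\gamma$, we draw $i\sim w$ and take $\xi=\pm\sigma$ with a uniform sign.
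- With probability $\gamma$, we draw $i$ uniformly and take $\xi=0$.

We allow $\gamma\in(0,1/2]$, and also $\gamma=0$ when all $w_i>0$. Uniform $w$ with $\gamma=0$ is the algorithm of Stéphanovitch & Stromme. We take $w$ and $\gamma$ rational, so that each step is a uniform draw from a finite list.

**Long-run behavior.** We say that SGD from $W_0$ *ends in* a set of matrices if the following holds for every open neighborhood of that set. There is $s_0$ such that, for each $s\ge s_0$ and each allowed $\gamma$ small enough in terms of $s$, the product after $\lfloor s/\eta^2\rfloor$ steps lies in the neighborhood with probability tending to one as $\eta\to0$. This probability is over the algorithm, with the data fixed.

### 2.2 MAIN THEOREM

**Theorem 1.** *There are absolute constants $c,C>0$ such that, with probability at least $1-Ce^{-cd}$ over the sensing matrices, the following hold for every $\sigma>0$.*

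*(a) If $n\ge Cn_\star$, then SGD from every full-rank $W_0$ ends in*
$$\{M:\|M-M_\star\|_F\le C\|e\|_\infty\}.$$

*(b) Suppose that $n\le cn_\star$, that $\|e\|_\infty\le1$, and that the nonzero singular values of $M_\star$ lie in $[1,2]$. If $e\ne0$, then SGD from every full-rank $W_0$ ends in*
$$\{M:\|M-M_\star\|_F\ge\tfrac12\|M_\star\|_F\}.$$
*If $e=0$, the same holds on a data-dependent open set of full-rank initializations, which contains points with product arbitrarily close to $M_\star$.*

For $e=0$, part (a) gives recovery to any accuracy. Part (b) shows that $n_\star$ is the right order both for stable recovery from any one initialization and for exact recovery from all of them.

## 3 WHY THE SECOND LABEL MATTERS

The noise profile selects a norm, and training minimizes that norm over interpolators. A square Gaussian matrix has many small singular values, so the norm selected by one label has many cheap directions. Two Gaussian matrices have no such direction in common.

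### 3.1 THE PROFILE SELECTS A WEIGHTED SHARPNESS FLOW

Define $S_L=\sum_iw_iA_iA_i^{\mathsf T}$ and $S_R=\sum_iw_iA_i^{\mathsf T}A_i$. Almost surely both are positive definite and $\mathcal A$ is onto, and we assume this from now on. The weighted sharpness is

$$J(W)=\frac12\sum_iw_i\|\nabla g_i(W)\|^2=\frac12\operatorname{tr}(U^{\mathsf T}S_LU)+\frac12\operatorname{tr}(V^{\mathsf T}S_RV).\tag{3}$$

The *sharpness flow* $\dot Y=-\operatorname{grad}_\Gamma J(Y)$ follows the negative gradient of $J$, projected onto the tangent space of $\Gamma$. Write $Y(t;Y_0)$ for its solution.

**Proposition 2 (Slow-time limit).** *For each full-rank $W_0$, there are a compact set $\mathcal K\subset\Gamma$ of full-rank points and points $Y_\gamma\in\mathcal K$ with the following property. For all $s,\varepsilon>0$ and all sufficiently small allowed $\gamma$,*
$$\lim_{\eta\to0}\mathbb P\Big(\big\|W_{\lfloor s/\eta^2\rfloor}-Y(\sigma^2s/2;Y_\gamma)\big\|>\varepsilon\Big)=0.$$
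*The set $\mathcal K$ lies within distance $C_0\|g(W_0)\|$ of $W_0$, where $C_0$ depends on the data and is locally bounded in $W_0$.*

### 3.2 THE FLOW MINIMIZES A WEIGHTED NUCLEAR NORM

The variational formula for the nuclear norm gives

$$\min_{M(W)=M}J(W)=\|M\|_w:=\big\|S_L^{1/2}MS_R^{1/2}\big\|_*.\tag{4}$$

Let $\mathcal M$ be the set of interpolators of least $\|\cdot\|_w$.

**Proposition 3 (Limit of the flow).** *Almost surely, the sharpness flow from every full-rank point of $\Gamma$ is global, stays full rank, and converges. Its limiting product $M_\infty$ satisfies $\lim_tJ(Y(t))=\|M_\infty\|_w$. Either $M_\infty\in\mathcal M$, or $e=0$ and $M_\infty=M_\star$.*

### 3.3 SMALL SINGULAR VALUES CREATE CHEAP INTERPOLATORS

It remains to locate $\mathcal M$. Put

$$\ell=\max\{d\sqrt\theta,\sqrt d\},\qquad\Lambda=\max\{\ell^3,\ n\ell,\ n^2/d\},\qquad\tau=\frac{\sqrt{n\Lambda}}d.\tag{5}$$

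**Proposition 4 (Cost of interpolation).** *With probability at least $1-Ce^{-cd}$, we have $S_L,S_R\preceq9dI$ and the following.*

*(a) If $n\ge n_\star$, every $H\in\ker\mathcal A$ satisfies $\|H\|_w\ge c\tau\|H\|_F$.*

*(b) For every $z\in\mathbb R^n$ there is a matrix $N$ with $\mathcal A(N)=z$ and*
$$\|N\|_F\le C\frac{\|z\|}{\sqrt n},\qquad\|N\|_w\le C\tau\frac{\|z\|}{\sqrt n}+C\sqrt d\,|z_1|.$$

*(c) If the nonzero singular values of $M_\star$ lie in $[1,2]$, then every $M$ with $\|M\|_w\le cd\sqrt r\,\|M_\star\|_F$ satisfies $\|M-M_\star\|_F\ge\frac12\|M_\star\|_F$.*

So $\tau$ is the cost of fitting labels of unit size, while a normalized target costs about $d\sqrt r$. The two costs cross at $n_\star$. The interpolator in (b) mainly uses a rectangle of the smallest singular directions of $A_1$. Its shape explains the three terms of (1).

| Range of $\theta$ | Rectangle at $n\asymp n_\star$ | $n_\star$ |
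|---|---|---|
| $\theta\ge(r/d)^{2/5}$ | $\ell\times\ell$ | $rd\,\theta^{-3/2}$ |
| $(r/d)^{2/3}\le\theta\le(r/d)^{2/5}$ | $\ell\times(n/\ell)$ | $r^{1/2}d^{3/2}\theta^{-1/4}$ |
| $\theta\le(r/d)^{2/3}$ | $(n/d)\times d$ | $r^{1/3}d^{5/3}$ |

## 4 EFFECT OF DEPTH

Now let $M=W_L\cdots W_1$, with $d\times d$ factors, and let $w$ be uniform on the first $k$ examples. Define $J$ by the first expression in (3). The drift calculation in Appendix A.2 is valid at every depth, so $J$ is again the sharpness selected by the noise. Let $F(M)$ be the infimum of $J$ over factorizations of $M$.

**Theorem 5.** *Fix $L\ge3$. Let $M_\star$ have rank one and unit Frobenius norm, and let $e=0$. There are constants $c,C>0$, depending only on $L$, such that:*

*(a) If $nk\le cd^2$, then with probability at least $1-Ce^{-cd}$ there are interpolators $M$ arbitrarily far from $M_\star$ with $F(M)\le\frac12F(M_\star)$.*

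*(b) If $nk\ge Cd^2$, then with probability at least $1-Ce^{-c\min(k,d)}$ every interpolator with $F(M)\le F(M_\star)$ satisfies $\|M-M_\star\|_F\le C\sqrt{d/n}$.*

With two noisy labels, being as flat as the target implies recovery from order $d$ measurements at depth two. At larger depth it gives no error bound until $n$ is of order $d^2$.

## 5 DISCUSSION AND FUTURE WORK

At depth two, two examples can supply all the regularization. Deeper networks need the noise to be spread more widely before flatness says anything about the error. This is one respect in which depth weakens the effect of label noise.

Our results have three main limits. They are asymptotic in step size and time, so they neither bound the running time nor exclude a benefit from early stopping. With exact measurements, we prove failure only on an open set of initializations. Finally, noisy steps must dominate. If a few noisy examples are drawn no more often than the clean ones, the correction term in (7) is no longer small, and we do not know the sample complexity.

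**AI use statement.** The results and text of this paper were produced by a generative AI model.

## REFERENCES

A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 2007.

E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 2011.

Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

A. Damian, T. Ma, and J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

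L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

A. Eftekhari, D. Yang, and M. Wakin. Weighted matrix completion and recovery with prior subspace information. *IEEE Transactions on Information Theory*, 2018.

K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, and S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

J. HaoChen, C. Wei, J. Lee, and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

M. Hirsch. *Differential Topology*. Springer, 1976.

G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

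Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*, 2022.

A. Stéphanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.

S. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 1991.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics*, 2010.

## A FROM A FEW NOISY LABELS TO THE SHARPNESS FLOW

This appendix proves Proposition 2. Facts (F1)–(F7) are stated in Appendix E.2. Constants here may depend on the data, on $w$ and locally boundedly on $W_0$, but not on $\gamma$.

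Put $p_i=(1-\gamma)w_i+\gamma/n$ and $P=\operatorname{diag}(p)$. The mean of update (2) is a gradient step on $\mathcal L=\frac12\sum_ip_ig_i^2$.

### A.1 THE FITTING PHASE IS BOUNDED UNIFORMLY IN $\gamma$

Gradient flow on $\mathcal L$ conserves $U^{\mathsf T}U-V^{\mathsf T}V$. Since $W_0$ is full rank, this matrix has $d$ positive and $d$ negative eigenvalues. Every $W$ with the same invariant is therefore full rank and has $\sigma_{\min}(V)\ge c$. As $\nabla_U\mathcal L=\mathcal A^*(Pg)V$ and $\mathcal A$ is onto,

$$\dot{\mathcal L}\le-c\|Pg\|^2,\qquad\|\dot W\|\le C\|Pg\|\,\|W\|.\tag{6}$$

Let $g_S$ be the restriction of $g$ to the support of $w$. Consider the initial time interval, possibly empty, on which $\|g_S\|^2\ge\gamma\|g\|^2$. There $\mathcal L\le\|g_S\|^2\le C\|Pg\|^2$, so $\frac d{dt}\sqrt{\mathcal L}\le-c\|Pg\|$. The integral of $\|Pg\|$ over this interval is thus at most $C\|g(W_0)\|$. By Gronwall's inequality, so is the displacement of $W$.

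If the interval ends, then $\gamma>0$, and at its end $\mathcal L\le\gamma\|g\|^2\le C\gamma\|g(W_0)\|^2$. Because $p_i\ge\gamma/n$, we always have $\mathcal L\le C\|Pg\|^2/\gamma$. Hence $\frac d{dt}\sqrt{\mathcal L}\le-c\sqrt\gamma\|Pg\|$, and the remaining integral of $\|Pg\|$ is also at most $C\|g(W_0)\|$.

The flow therefore converges to some $Y_\gamma\in\Gamma$ within distance $C_0\|g(W_0)\|$ of $W_0$. Let $\mathcal K$ consist of all points of $\Gamma$ within this distance that have the same invariant as $W_0$.

### A.2 THE CLEAN STEPS CHANGE THE DRIFT BY $O(\gamma)$

At a full-rank point of $\Gamma$, the vectors $\nabla g_i$ are linearly independent and span the normal space. The Hessian and the noise covariance are

$$\mathcal H=\sum_ip_i\nabla g_i\nabla g_i^{\mathsf T},\qquad\Sigma=\sigma^2(\mathcal H-\gamma\mathcal H_0),\qquad\text{where }\mathcal H_0=\frac1n\sum_i\nabla g_i\nabla g_i^{\mathsf T}.$$

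Let $\Pi_T$ and $\Pi_N$ be the tangent and normal projections. On the normal space, the equation $\mathcal HQ+Q\mathcal H=\Sigma$ has solution $Q=\sigma^2(\frac12\Pi_N-\gamma Q_0)$, where $\mathcal HQ_0+Q_0\mathcal H=\mathcal H_0$.

For a tangent vector $v$, we have $g_i=0$ and $\langle\nabla g_i,v\rangle=0$. Therefore $\nabla^3\mathcal L[v,Q]=2\sum_ip_i\nabla^2g_i[v,Q\nabla g_i]$. The limiting drift in (F5) is then

$$-\frac{\sigma^2}2\Pi_T\sum_ip_i\nabla^2g_i\,\nabla g_i+\gamma\sigma^2\Pi_T\sum_i\nabla^2g_i\,(p_iQ_0\nabla g_i).\tag{7}$$

The first term equals $-\frac{\sigma^2}2\operatorname{grad}_\Gamma J+O(\gamma)$.

The second needs care, since $Q_0$ may diverge as $\gamma\to0$. In an eigenbasis of $\mathcal H$ on the normal space, with eigenvalues $\kappa_a$,
$$(Q_0\mathcal H)_{ab}=\frac{\kappa_b}{\kappa_a+\kappa_b}(\mathcal H_0)_{ab}.$$
So $\|Q_0\mathcal H\|_F\le\|\mathcal H_0\|_F$. Also $Q_0\mathcal H=\sum_i(p_iQ_0\nabla g_i)\nabla g_i^{\mathsf T}$. Linear independence of the $\nabla g_i$ now bounds each $p_iQ_0\nabla g_i$ independently of $\gamma$.

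Thus (7) equals $-\frac{\sigma^2}2\operatorname{grad}_\Gamma J+O(\gamma)$, uniformly on compact sets of full-rank points. By Appendix B, the sharpness flow from $\mathcal K$ stays in such a set on bounded time intervals. Gronwall's inequality and (F5) prove Proposition 2. □

## B THE LIMIT OF THE SHARPNESS FLOW

We prove Proposition 3, following Stéphanovitch & Stromme (2026).

**Step 1: convergence.** Where $Dg$ is onto, the flow reads

$$\dot W=BW,\qquad B=\begin{pmatrix}-S_L&Z\\Z^{\mathsf T}&-S_R\end{pmatrix},\qquad Z=\mathcal A^*\lambda,$$

with a multiplier $\lambda$ that is smooth in $W$. The function $J$ is coercive and nonincreasing, so $W$ is bounded. Moreover $\frac d{dt}\log\det(WW^{\mathsf T})=2\operatorname{tr}B$ is constant. Hence $W$ stays in a compact set of full-rank points on bounded intervals, and the flow is global. By (F6) it converges to some $W_\infty$.

**Step 2: balance.** We have
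$$\tfrac d{dt}(U^{\mathsf T}U-V^{\mathsf T}V)=-2(U^{\mathsf T}S_LU-V^{\mathsf T}S_RV).$$
The right side converges and its integral is bounded, so it vanishes at $W_\infty$. The factors $S_L^{1/2}U_\infty$ and $S_R^{1/2}V_\infty$ thus have equal column Gram matrices, which gives $J(W_\infty)=\|M_\infty\|_w$. It also gives $\ker U_\infty=\ker V_\infty$, so both factors have the same rank as $M_\infty$. The differential of $W\mapsto M(W)$ at $W_\infty$ therefore maps onto the tangent space $T_{M_\infty}$ of the matrices of that rank.

**Step 3: regularity.** The map $(\mathcal A,M)\mapsto\mathcal A(M-M_\star)-e$ has surjective derivative in $\mathcal A$ whenever $M\ne M_\star$. Apply (F7) on each fixed-rank manifold. Almost surely, every interpolator $M\ne M_\star$ satisfies $\mathcal A(T_M)=\mathbb R^n$.

Assume $M_\infty\ne M_\star$, which is automatic when $e\ne0$. Then $Dg(W_\infty)$ is onto. Hence $\lambda$ and $B$ converge, and $B_\infty W_\infty=0$.

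**Step 4: optimality.** Suppose $B_\infty$ has positive eigenvalues, the smallest being $4a$. Let $\Pi$ project onto their eigenspaces, and put $q(x)=\|\Pi x\|^2-\|(I-\Pi)x\|^2$. Once $\|B-B_\infty\|_{\rm op}\le a$, a solution of $\dot x=Bx$ with $q>0$ satisfies
$$\dot q\ge8a\|\Pi x\|^2-2a\|x\|^2\ge4aq.$$
So some solution is unbounded. But every solution is a fixed combination of the columns of $W(t)$, since $W(0)$ is full rank. This contradicts Step 1, and so $B_\infty\preceq0$. For every $W'\in\Gamma$,
$$2J(W')=2\langle\lambda_\infty,y\rangle-\langle B_\infty,W'W'^{\mathsf T}\rangle\ge2\langle\lambda_\infty,y\rangle=2J(W_\infty).$$
By (4), $M_\infty\in\mathcal M$. □

## C THE WEIGHTED NORM UNDER GAUSSIAN SENSING

We prove Proposition 4. Constants are now absolute, and we may assume that $d$ is large. Each event used below has probability at least $1-Ce^{-cd}$.

### C.1 THE WEIGHTS REDUCE TO $A_1$ AND $\theta$

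By (F1) and a union bound, $\|A_i\|_{\rm op}\le3\sqrt d$ for all $i$. In particular $S_L,S_R\preceq9dI$. Applying (F1) to $[A_1\cdots A_j]$ also gives $\sum_{i\le j}A_iA_i^{\mathsf T}\succeq jdI/25$ for all $j\ge2$. With $w_{n+1}=0$, summation by parts yields

$$S_L=\sum_{j\ge1}(w_j-w_{j+1})\sum_{i\le j}A_iA_i^{\mathsf T}\succeq\frac d{25}(1-w_1+w_2)I\succeq\frac{\theta d}{25}I.$$

If $w_1\ge1/2$, then also $S_L\succeq\frac12A_1A_1^{\mathsf T}$. Otherwise $A_1A_1^{\mathsf T}\preceq18\theta dI$. In both cases

$$c\,(A_1A_1^{\mathsf T}+\theta dI)\preceq S_L\preceq9\,(A_1A_1^{\mathsf T}+\theta dI),$$

and likewise for $S_R$.

Condition on $A_1$ and pass to its singular bases, so that $A_1=\operatorname{diag}(s_1,\dots,s_d)$ with $s_1\le\dots\le s_d$. The other $A_i$ remain independent standard Gaussian matrices. Put $D=\operatorname{diag}(D_j)$, where $D_j^2=s_j^2+\theta d$. Multiplying by a contraction does not increase the nuclear norm, so

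$$c\|DMD\|_*\le\|M\|_w\le C\|DMD\|_*.\tag{8}$$

Write $x_j=\max(j,\ell)$. By (F2),

$$c\,x_j/\sqrt d\le D_j\le C\,x_j/\sqrt d.\tag{9}$$

The one exception is that the lower bound may fail when both $\theta<1/d$ and $j<\sqrt d$.

### C.2 EVERY NULL DIRECTION IS EXPENSIVE

We will use the elementary bound

$$\sum_{j:\,x_j\ge t}x_j^{-2}\le3/t\qquad(t>0).\tag{10}$$

Let $\Lambda'=c_0\Lambda$, for a small absolute constant $c_0<1$. Define the set of cheap entries

$$\Omega=\{(i,j):\ \min(x_i,x_j)^2\max(x_i,x_j)<\Lambda'\}.$$

**Step 1: there are few cheap entries.** If $\Lambda=\ell^3$, then $\Omega$ is empty. In general, counting by the smaller index gives

$$|\Omega|\le2\sum_i\min(d,\Lambda'/x_i^2)\le\min\big\{6\Lambda'/\ell,\ 4\sqrt{\Lambda'd}\big\}.$$

The first bound uses (10), and the second compares the sum with an integral. Whether $\Lambda=n\ell$ or $\Lambda=n^2/d$, a small $c_0$ gives $|\Omega|\le n/32$.

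If $\theta<1/d$, add to $\Omega$ all rows and columns of index below $\sqrt d$. In that case $n\ge n_\star\ge d^{5/3}$, so we add at most $2d^{3/2}\le n/32$ entries. Now $|\Omega|\le n/16$, and (9) applies to both indices of every entry outside $\Omega$.

**Step 2: the other entries have small dual norm.** Let $G$ be a standard Gaussian matrix, and put $X=D^{-1}G_{\Omega^c}D^{-1}$. Its entries are independent, and have variance at most $Cd^2/(x_ix_j)^2$.

Fix a row $i$. An entry outside $\Omega$ with $x_j\ge x_i$ has $x_j\ge\Lambda'/x_i^2$. By (10), these entries have total variance at most $Cd^2/\Lambda'$.

An entry outside $\Omega$ with $x_j<x_i$ has $x_j\ge\sqrt{\Lambda'/x_i}$, and exists only if $x_i^3\ge\Lambda'$. These entries have total variance at most
$$\frac{Cd^2}{x_i^{3/2}\sqrt{\Lambda'}}\le\frac{Cd^2}{\Lambda'}.$$

The same bounds hold for columns. Outside $\Omega$ we also have $x_ix_j\ge\Lambda'^{2/3}$, and $\Lambda'\ge c_0d^{3/2}$. Thus (F4) gives
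$$\mathbb E\|X\|_{\rm op}\le\frac{Cd}{\sqrt{\Lambda'}}+\frac{Cd\sqrt{\log d}}{\Lambda'^{2/3}}\le\frac{C\sqrt n}\tau.$$

**Step 3: conclusion.** If $\|H\|_F=1$ and $\|DHD\|_*\le c_1\tau$, then
$$\langle G,H\rangle\le\|G_\Omega\|_F+c_1\tau\|X\|_{\rm op}.$$
For a small $c_1$, the set of such $H$ has Gaussian width at most $\sqrt n/2$. By (F3), it misses the common kernel of $A_2,\dots,A_n$. With (8), this proves part (a). □

### C.3 A RECTANGLE FITS ARBITRARY LABELS

Set $a=\lceil\max(\ell,2n/d)\rceil$ and $b=\max(a,\lceil2n/a\rceil)$. Then $\ell\le a\le b\le d$ and $ab\ge2n$. Since $n^3/d^3\le n^2/d$,
$$a^2b\le C(a^3+na)\le C\Lambda.$$

Let $\mathcal R$ be the space of matrices supported on the off-diagonal entries of the first $a$ rows and first $b$ columns. It is orthogonal to $A_1$, and its dimension is $a(b-1)\ge\frac34ab\ge\frac32n$. By (F1), the measurements $2,\dots,n$ restricted to $\mathcal R$ have smallest singular value at least $c\sqrt{ab}$.

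Fit the first label by $N_1=z_1A_1/\|A_1\|_F^2$. We have $\|A_1\|_F\ge d/2$, and the Gaussian vector $(\langle A_i,A_1\rangle/\|A_1\|_F)_{i\ge2}$ has norm at most $2\sqrt n$. Hence
$$\|N_1\|_F\le2|z_1|/d,\qquad\|N_1\|_w\le C\sqrt d\,|z_1|,\qquad\|z-\mathcal A(N_1)\|\le C\|z\|.$$

Fit the remaining residual by $N_2\in\mathcal R$ with $\|N_2\|_F\le C\|z\|/\sqrt{ab}$. This matrix has rank at most $a$, so (8) and (9) give
$$\|N_2\|_w\le C\,\frac{ab}d\sqrt a\,\|N_2\|_F\le C\frac{\sqrt{a^2b}}d\|z\|\le C\tau\frac{\|z\|}{\sqrt n}.$$
The matrix $N=N_1+N_2$ proves part (b). □

### C.4 A CHEAP MATRIX IS FAR FROM THE TARGET

Let $\Pi$ project onto the coordinates $j>d/1600$. In the singular bases of $A_1$, each singular vector of $M_\star$ is uniform on the sphere. By concentration and a union bound, each has norm at most $1/20$ outside the range of $\Pi$. Thus $M'=\Pi M_\star\Pi$ satisfies $\|M'\|_F\ge0.9\|M_\star\|_F$ and $\|M'\|_{\rm op}\le2$.

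By (8) and (9), $\|\Pi M\Pi\|_*\le C\|M\|_w/d$. Since $\sqrt r\le\|M_\star\|_F$, the hypothesis of part (c) gives $\langle M,M'\rangle\le0.3\|M_\star\|_F^2$ when $c$ is small. Therefore
$$\|M-M_\star\|_F\,\|M_\star\|_F\ge\langle M_\star-M,M'\rangle\ge\tfrac12\|M_\star\|_F^2.\qquad\square$$

## D THE SHARPNESS OF DEEP FACTORIZATIONS

We prove Theorem 5. Constants may depend on $L$. Put
$$X_j=W_L\cdots W_{j+1},\quad Y_j=W_j\cdots W_1,\quad P_j=X_jX_j^{\mathsf T},\quad Q_j=Y_j^{\mathsf T}Y_j,$$
with $P_L=Q_0=I$. Differentiating in each layer gives

$$2J=\sum_{j=1}^LT_j,\qquad T_j=\frac1k\sum_{i\le k}\operatorname{tr}(P_jA_iQ_{j-1}A_i^{\mathsf T}).\tag{11}$$

As before, we may assume $S_L,S_R\preceq9dI$.

**Lemma 6 (Rank-one matrices).** *If $\rho=\frac1k\sum_{i\le k}(u^{\mathsf T}A_iv)^2>0$, then*
$$F(uv^{\mathsf T})=\tfrac L2\big[(u^{\mathsf T}S_Lu)(v^{\mathsf T}S_Rv)\rho^{L-2}\big]^{1/L}.$$
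*The value is attained using one neuron in each hidden layer.*

*Proof.* Suppose $X_jY_j=uv^{\mathsf T}$. Choose $b=Y_jz$ with $Y_j^{\mathsf T}b=v$, and put $a_j=\|b\|^2$. Then $X_jb=(v^{\mathsf T}z)u=a_ju$. Consequently $P_j\succeq a_juu^{\mathsf T}$ and $Q_j\succeq vv^{\mathsf T}/a_j$ for $1\le j<L$. This gives
$$T_1\ge a_1u^{\mathsf T}S_Lu,\qquad T_j\ge\frac{a_j}{a_{j-1}}\rho\quad(1<j<L),\qquad T_L\ge\frac{v^{\mathsf T}S_Rv}{a_{L-1}}.$$
The AM–GM inequality gives the lower bound. With one neuron per hidden layer these are equalities, and the $a_j$ can be chosen to make all $T_j$ equal. □

### D.1 FEW NOISY LABELS LEAVE A SUBSPACE UNPENALIZED

Suppose $nk\le c_2d^2$, with $c_2$ small. Then $k\le c_2d$. Fix a unit vector $u$, and let $v$ be the least-norm solution of $u^{\mathsf T}A_iv=y_i$ for $i\le k$. The labels are independent standard Gaussians. By (F1), with the required probability,
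$$\|v\|^2\le\frac{16}d\sum_{i\le k}y_i^2\le64c_2.$$

Write $M_\star=u_\star v_\star^{\mathsf T}$ with unit vectors. Chi-square concentration gives $u_\star^{\mathsf T}S_Lu_\star\ge d/2$ and $v_\star^{\mathsf T}S_Rv_\star\ge d/2$. The matrices $uv^{\mathsf T}$ and $M_\star$ have the same $\rho$. For small $c_2$, Lemma 6 therefore gives $F(uv^{\mathsf T})\le\frac12F(M_\star)$.

Choose a subspace $\mathcal F$ of dimension $\lfloor d/(4k)\rfloor$ orthogonal to all $A_i^{\mathsf T}u$ with $i\le k$. Let $\mathcal E$ be the orthogonal complement of all $A_i\mathcal F$ and $A_iv$ with $i\le k$. Then $\dim\mathcal E\ge d/2$, so
$$\dim(\mathcal E\otimes\mathcal F)\ge d^2/(16k)>n.$$
This space depends only on $A_1,\dots,A_k$, and those measurements vanish on it. The other measurements are almost surely independent on it. Hence there is an unbounded affine family of $H\in\mathcal E\otimes\mathcal F$ for which $uv^{\mathsf T}+H$ interpolates.

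Write $H=H_1H_2^{\mathsf T}$, where the factors have $\dim\mathcal F$ columns, lying in $\mathcal E$ and $\mathcal F$ respectively. Represent $uv^{\mathsf T}$ optimally on one neuron per hidden layer. Represent $H$ on separate neurons, with middle layers $\varepsilon I$ and outer layers $\varepsilon^{-(L-2)/2}H_1$ and $\varepsilon^{-(L-2)/2}H_2^{\mathsf T}$.

By the choice of $\mathcal E$ and $\mathcal F$, the new neurons add nothing to $T_2,\dots,T_{L-1}$. They add $O(\varepsilon^{L-2})$ to $T_1$ and $T_L$. Letting $\varepsilon\to0$ gives $F(uv^{\mathsf T}+H)\le F(uv^{\mathsf T})$, which proves part (a). □

### D.2 ENOUGH NOISY LABELS CONTROL THE SPECTRAL TAIL

Put $q=\lceil C_1d/k\rceil$, for a large absolute constant $C_1$. Since $k\le n$, the hypothesis $nk\ge Cd^2$ also gives $n\ge\sqrt C\,d$. For large $C$, it follows that $2q+1\le n/(64d)$. In particular $q\le d/2$.

**Step 1: a uniform lower bound.** For $d\times q$ matrices $E,E'$, let
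$$f(E,E')^2=\frac1{kq^2}\sum_{i\le k}\|E^{\mathsf T}A_iE'\|_F^2.$$
For a fixed pair with orthonormal columns, $|f-1|\le1/4$ except with probability $2e^{-ckq^2}$. Such matrices have a $1/16$-net in operator norm of size at most $33^{dq}$. For large $C_1$, the estimate holds on all pairs from the net, except with probability $2e^{-cd}$.

The function $f$ is a seminorm in each argument. Its maximum $f_{\max}$ over pairs of contractions is therefore attained at matrices with orthonormal columns, and $f_{\max}\le5/4+f_{\max}/8$. So $f_{\max}\le2$, and $f\ge3/4-1/4=1/2$ on all pairs with orthonormal columns.

Splitting larger subspaces into blocks of dimension $q$ shows that orthogonal projections $\Pi,\Pi'$ of ranks $a,b\ge q$ satisfy

$$\frac1k\sum_{i\le k}\|\Pi A_i\Pi'\|_F^2\ge ab/16.\tag{12}$$

**Step 2: the tail is bounded.** For $P\succeq0$ with decreasing eigenvalues $\lambda_a$, let $t(P)=\sum_{a>q}\lambda_a$. If $\Pi_a$ projects onto its top $a$ eigenvectors and $\lambda_{d+1}=0$, then
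$$P\succeq\sum_{a\ge q}(\lambda_a-\lambda_{a+1})\Pi_a.$$
The right side has trace at least $t(P)$. By (11) and (12), $T_j\ge t(P_j)t(Q_{j-1})/16$. As $t(I)\ge d/2$, AM–GM gives
$$J^L\ge cd^2\prod_{j=1}^{L-1}t(P_j)t(Q_j).$$

With probability at least $1-e^{-k/2}$, the target has $\rho\le4$, and then $F(M_\star)^L\le Cd^2$. If $F(M)\le F(M_\star)$, some factorization of $M$ and some $j$ therefore satisfy $t(P_j)t(Q_j)\le C$. Remove the top $q$ singular components from both $X_j$ and $Y_j$. This writes $M$ as a matrix of rank at most $2q$, plus a matrix of nuclear norm at most $\sqrt{t(P_j)t(Q_j)}\le C$.

**Step 3: recovery.** The matrix $H=M-M_\star$ thus has $\|H\|_*\le\sqrt{2q+1}\,\|H\|_F+C$. The set of matrices of unit Frobenius norm and nuclear norm at most $\frac14\sqrt{n/d}$ has Gaussian width at most $\sqrt n/2$. By (F3), every $H\in\ker\mathcal A$ satisfies $\|H\|_*\ge\frac14\sqrt{n/d}\,\|H\|_F$. Since $\sqrt{2q+1}\le\frac18\sqrt{n/d}$, we obtain $\|H\|_F\le C\sqrt{d/n}$. □

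## E PROOF OF THEOREM 1

### E.1 COMBINING THE DYNAMICS AND THE GEOMETRY

Replacing $\theta$ by $\max(\theta,1/d)$ does not change $n_\star$. Let $n_1,n_2,n_3$ be the three terms of (1) after this replacement. By (5),

$$\frac{\tau^2}{rd^2}=\max\Big\{\frac n{n_1},\Big(\frac n{n_2}\Big)^2,\Big(\frac n{n_3}\Big)^3\Big\}.\tag{13}$$

We work on the events of Propositions 3 and 4.

**From the flow to SGD.** Suppose every sharpness trajectory from the compact set $\mathcal K$ of Proposition 2 has its limiting product in $\mathcal M$. Then $J$ decreases along each of them to its minimum on $\Gamma$. By Dini's theorem, this convergence is uniform on $\mathcal K$. Since $\|M(W)\|_w\le J(W)$, the products approach $\mathcal M$ uniformly. Proposition 2 then shows that SGD from $W_0$ ends in $\mathcal M$. By Proposition 3, this applies to every full-rank $W_0$ whenever $e\ne0$ or $M_\star\in\mathcal M$.

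**Part (a).** By (13), a large $C$ makes $\tau/(d\sqrt r)$ as large as we need. Proposition 4(b), with $z=e$, gives $N$ with $\mathcal A(N)=e$, $\|N\|_F\le C\|e\|_\infty$ and $\|N\|_w\le C\tau\|e\|_\infty$.

Let $\widehat M\in\mathcal M$, and put $H=\widehat M-M_\star-N\in\ker\mathcal A$. Comparing $\widehat M$ with the interpolator $M_\star+N$ gives
$$\|M_\star+H\|_w\le\|M_\star\|_w+2\|N\|_w.$$
If $X$ has rank $r$ and tangent space $T$, the subgradient inequality gives
$$\|X+Y\|_*\ge\|X\|_*-\sqrt r\|Y\|_F+\|P_{T^\perp}Y\|_*\ge\|X\|_*+\|Y\|_*-3\sqrt r\|Y\|_F.$$
Apply this to the weighted versions of $M_\star$ and $H$. Using $S_L,S_R\preceq9dI$ and Proposition 4(a), we get
$$(c\tau-27d\sqrt r)\|H\|_F\le C\tau\|e\|_\infty.$$
Hence $\|\widehat M-M_\star\|_F\le C\|e\|_\infty$. For $e=0$ this says $\mathcal M=\{M_\star\}$. In all cases SGD ends in $\mathcal M$, which proves (a).

**Part (b).** Fix a small absolute constant $\varepsilon$, and suppose $n\le\varepsilon^2n_\star$. By (13), $\tau\le\varepsilon d\sqrt r$. With probability at least $1-Ce^{-cd}$,
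$$\|y\|\le3\sqrt n\,\|M_\star\|_F,\qquad|y_1|\le\varepsilon\sqrt d\,\|M_\star\|_F.$$
By Proposition 4(b), every $\widehat M\in\mathcal M$ has $\|\widehat M\|_w\le C\varepsilon d\sqrt r\,\|M_\star\|_F$. For small $\varepsilon$, Proposition 4(c) gives $\|\widehat M-M_\star\|_F\ge\frac12\|M_\star\|_F$. This proves the case $e\ne0$.

Now let $e=0$. Since $M_\star\notin\mathcal M$, the interpolator $M_t=(1-t)M_\star+t\widehat M$ has $\|M_t\|_w<\|M_\star\|_w$ for every $t\in(0,1]$. Take a factorization $W$ of $M_t$ attaining (4). Add a small multiple of $I_{2d}$ to $WW^{\mathsf T}$ and factor again. The result is a full-rank point of $\Gamma$ with product $M_t$ and $J<\|M_\star\|_w$.

For all $W_0$ near this point, the last assertion of Proposition 2 gives $J<\|M_\star\|_w$ throughout $\mathcal K$. No sharpness trajectory from $\mathcal K$ can then have limiting product $M_\star$. By Proposition 3 all limiting products lie in $\mathcal M$, so SGD ends in $\mathcal M$. The union of these neighborhoods over $t$ is the required open set. □

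### E.2 EXTERNAL RESULTS

**(F1) Extreme singular values** (Vershynin, 2018). The singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.

**(F2) Intermediate singular values** (Szarek, 1991). The $j$-th smallest singular value of a $d\times d$ standard Gaussian matrix lies in $[cj/\sqrt d,\ Cj/\sqrt d]$ with probability at least $1-Ce^{-cj^2}$. The range $j>d/2$ follows from the range $j\le d/2$ by monotonicity and (F1).

**(F3) Escape through a mesh** (Gordon, 1988). Let $\mathcal T$ be a subset of the unit sphere, with Gaussian width $\omega=\mathbb E\sup_{x\in\mathcal T}\langle G,x\rangle$. A standard Gaussian matrix $B$ with $a$ rows satisfies $\inf_{x\in\mathcal T}\|Bx\|\ge\sqrt{a-1}-\omega-t$ with probability at least $1-e^{-t^2/2}$.

**(F4) Unequal variances** (Bandeira & van Handel, 2016). Let $X$ be a $d\times d$ matrix of independent centered Gaussians. If each row and column has total variance at most $v^2$, and each entry has variance at most $v_0^2$, then $\mathbb E\|X\|_{\rm op}\le C(v+v_0\sqrt{\log d})$.

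**(F5) Slow-time limit** (Li et al., 2022, Lemma 4.5 and Theorem 4.6, in the stopped form of their Appendix B). Run SGD on a finite average $\mathcal L$ of smooth losses. Let $\Gamma_0$ be a smooth manifold of minimizers on which $\mathcal H=\nabla^2\mathcal L$ has rank equal to the codimension. Suppose the noise covariance $\Sigma$ has range in the normal space of $\Gamma_0$, and that gradient flow from $W_0$ converges to $Y_0\in\Gamma_0$. Let $Q$ solve $\mathcal HQ+Q\mathcal H=\Sigma$ on the normal space. If the solution of $\dot Y=-\frac12\Pi_T\nabla^3\mathcal L[\,\cdot\,,Q]$ from $Y_0$ exists in $\Gamma_0$ on $[0,s]$, with $s>0$, then $W_{\lfloor s/\eta^2\rfloor}\to Y(s)$ in probability as $\eta\to0$. We apply this with $\Gamma_0$ the full-rank part of $\Gamma$.

**(F6) Convergence of gradient trajectories.** Let $J$ and $g$ be polynomial. A bounded global trajectory of the projected gradient flow of $J$ on $\{g=0\}$, along which $Dg$ is onto, has finite length and converges. This is the standard consequence of the Kurdyka–Łojasiewicz inequality for $J$ plus the indicator of $\{g=0\}$ (Bolte et al., 2007).

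**(F7) Parametric transversality** (Hirsch, 1976). If a smooth map $f(a,x)$ into $\mathbb R^n$ has surjective derivative in $a$ everywhere, then $0$ is a regular value of $f(a,\cdot)$ for almost every $a$.
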